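# Sequential Federated Learning Beyond the Heterogeneity Barrier: A Threshold at √d Rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In sequential federated learning (SFL), clients take turns updating one model and exchange nothing else. For smooth strongly convex objectives, data heterogeneity leaves an error of order $1/R^2$ after $R$ rounds. With a constant learning rate, no number of local steps removes it. We show that a fixed schedule of signed learning rates and Gaussian weight perturbations reduces the error to $\exp(-\Omega(\log^2R/\log\log R))$, given enough local steps. The method has no server, client state, momentum or control variate, and it needs only Lipschitz gradients. In dimension $d$, accuracy $\epsilon$ takes $\sqrt d\,\epsilon^{-o(1)}$ rounds. For general convex and non-convex objectives, the rate improves from $R^{-2/3}$ to $R^{-1+o(1)}$. We also prove that the factor $\sqrt d$ is necessary for stable schedules: with exact smoothed gradients, the best strongly convex rate changes from polynomial to superpolynomial at $R=d^{1/2+o(1)}$.

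## 1 Introduction

Federated learning trains a common model on data that stay with their owners. In parallel federated learning (PFL), a server averages the clients' models. In SFL, a single model travels from client to client (Chang et al., 2018). SFL needs no server, but no participant ever sees two clients' gradients at the same point. On heterogeneous data, each client therefore displaces the point at which the next client computes its gradient.

Li and Lyu (2023) quantified this client drift. Their heterogeneity terms decay as $R^{-2}$ in the strongly convex case and as $R^{-2/3}$ in the other cases, independently of the number of local steps. They asked for lower bounds and for new algorithms. Li and Lyu (2025) then gave matching lower bounds in the convex cases for constant learning rates. This leaves a basic question: *is the heterogeneity term a necessary cost of passing only the model?* We show that the answer depends on how $R$ compares with $\sqrt d$.

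**Setup.** With $M$ clients, the goal is to minimize
$$F(x)=\frac1M\sum_{m=1}^MF_m(x),\qquad F_m(x)=\mathbb E_{\xi\sim\mathcal D_m}f_m(x;\xi),\qquad x\in\mathbb R^d .$$

**Update rule of scheduled SFL.** A round visits every client once. During its visit, client $m$ takes $K$ steps
$$x\leftarrow x-\eta\,\nabla f_m(x+\rho z;\xi),\qquad z\sim\mathcal N(0,I_d),\quad \xi\sim\mathcal D_m, \tag{1}$$
with fresh independent $z$ and $\xi$, and then hands $x$ on. A *schedule* specifies the client order and, for each step, a learning rate $\eta\in\mathbb R$ and a radius $\rho\ge0$. Random orders, constant $\eta>0$ and $\rho=0$ give the algorithm of Li and Lyu (2023).

The *noiseless version* of (1) replaces the sampled gradient by its mean,
$$G_m^\rho(x):=\mathbb E_z\nabla F_m(x+\rho z).$$

## 2 Contributions

**Brief literature review.** The closest works are the two papers of Li and Lyu. For heterogeneity level $\zeta$ and strong convexity $\mu$, the second proves the lower bound $\Omega(\zeta^2/(\mu MR^2))$ for every $K$ and every constant learning rate.

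With $K=1$ and exact gradients, SFL is random reshuffling (Mishchenko et al., 2020; Liu, 2026). The exponent 2 then persists for every choice of permutations at a constant learning rate (Cha et al., 2023). Emmanouilidis (2027) surveys the current bounds.

Known improvements use additional derivatives, additional memory, or both. They include:

- reversed passes on quadratics (Rajput et al., 2022) and bounds under Lipschitz Hessians (J. Li, 2026);
- symmetric passes with momentum (Shaw and Whalley, 2025);
- averaging or extrapolating two trajectories (Nguyen et al., 2026; Emmanouilidis et al., 2026);
- control variates (Karimireddy et al., 2020).

Ryu (2020) proved that exact resolvent splitting of three operators is impossible without extra memory. Our aim is closer to that of Altschuler and Parrilo (2025) and Shugart and Altschuler (2025), who improve memoryless methods through long or negative steps.

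Several ideas in our construction come from elsewhere. Merkulov and Oseledets (2020) view sequential training as operator splitting. Raising the order by composing with negative times is due to Suzuki (1990) and Yoshida (1990). Our recursion with exact inverses resembles the Solovay–Kitaev algorithm (Dawson and Nielsen, 2006). We also use Gaussian smoothing (Nesterov and Spokoiny, 2017), telescoping over levels (Giles, 2008), and Moser's (1966) idea of refining the smoothing as an iteration proceeds.

**Challenges.**

- *Lipschitz gradients have no higher-order expansion.* Classical composition methods therefore have no error series to cancel. Smoothing at radius $\rho$ supplies one, but it adds a bias of order $\rho$, and the series is useful only for displacements below $\rho$.
- *The model is the only memory.* Two trajectories cannot be subtracted. Every cancellation must happen along one path.
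- *A lower bound must survive signed combinations of radii.* Such combinations can isolate any small feature of a hard instance.

**Contributions.**

- We construct a schedule whose round complexity has the same exponent in $1/\epsilon$ as gradient descent, for strongly convex, general convex and non-convex objectives (Theorem 1 and Corollary 1).
- We prove a lower bound for stable noiseless schedules, with any signs, radii, orders and numbers of local steps (Theorem 2).
- These results identify a threshold at $\sqrt d$ rounds (Corollary 2).

## 3 Convergence theory

**Notations.** The norm is Euclidean, or Hermitian on $\mathbb C^d$. We write $F^*=\inf F>-\infty$, $A=F(x_0)-F^*$ and $\kappa=L/\mu$. In the convex cases, a minimizer $x^*$ is assumed to exist and $D=\|x_0-x^*\|$.

### 3.1 Assumptions

**Assumption 1.** Each $\nabla F_m$ is $L$-Lipschitz.

**Assumption 2.** For all $m$ and $x$, the vector $\nabla f_m(x;\xi)$ has mean $\nabla F_m(x)$ and variance at most $\sigma^2$.

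**Assumption 3.** There are $\beta\ge0$ and $\zeta>0$ such that, for all $x$,
$$\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2 .$$

These are Assumptions 1, 2 and 3a of Li and Lyu (2023). If the $F_m$ are $\mu$-strongly convex, Assumption 3 holds automatically with $\beta^2=2\kappa$ and $\zeta^2=2\zeta_*^2$, where $\zeta_*^2=\frac1M\sum_m\|\nabla F_m(x^*)\|^2$. Indeed,
$$\tfrac1M\textstyle\sum_m\|\nabla F_m(x)\|^2\le2\zeta_*^2+4L(F(x)-F^*)\le2\zeta_*^2+2\kappa\|\nabla F(x)\|^2 .$$

### 3.2 Convergence analysis of scheduled SFL

Fix an even $K$ and an integer $n\ge64$. Set
$$p=\Big\lfloor\frac n{\log_2(4n^3)}\Big\rfloor,\quad \delta=2^{-n/2},\quad \rho_j=\frac{\zeta\,\delta^{j-1}}{L\sqrt d},\quad \Lambda=2^{n+1},\quad \gamma_n=2^{n+3}\delta^{p-1}.$$
The factor $\Lambda=2^{\Theta(n)}$ measures the cost of the schedule. The factor $\gamma_n$ multiplies the heterogeneity, and it is $2^{-\Theta(n^2/\log n)}$ as $n\to\infty$.

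Lemma 1 gives numbers $a_i,b_i\in[-1,1]$ satisfying
$$\sum_{i=1}^n(a_i-b_i)=\frac1{2n^2},\qquad \sum_{i=1}^n(a_i^s-b_i^s)=0\quad(2\le s\le n). \tag{2}$$

For $t\in\mathbb R$, let $P_j(t)$ be the following round of *level* $j$ and *duration* $t$. The client order is $1,\dots,M$. With $\eta=2t/(MK)$, each client repeats $K/2$ times the pair of steps
$$(\eta,\rho_j),\qquad(-\eta,\rho_{j-1}).$$
For $j=1$, the second step has learning rate zero instead.

For a list $X$ of rounds, let $X^\dagger$ reverse the list, reverse the client order in each round, and negate every duration. Let $W_0(t)$ be the empty list. For $1\le j\le p$, define by concatenation
$$U_j(t)=\big[W_{j-1}(t),\,P_j(t)\big],\qquad W_j(t)=\big[U_j(2n^2a_it),\ U_j(2n^2b_it)^\dagger\big]_{i=1}^n .$$

> **Algorithm 1.** Given an effective learning rate $h>0$, run the block $W_p(h)$ a total of $T$ times. Let $x_t$ be the model after $t$ blocks.

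A block has $N=\sum_{j=1}^p(2n)^j\le\Lambda$ rounds, so $R=NT$.

**Theorem 1.** *Let Assumptions 1–3 hold, put $\chi=\sqrt d+\beta$, and let $0<h\le1/(\Lambda^3L\chi)$. Define*
$$v^2=\frac{16\Lambda^2(\sigma^2+\zeta^2)}{NMK},\qquad Q=2\gamma_n^2\zeta^2+2Lhv^2 .$$
*Algorithm 1 and its noiseless version satisfy the following bounds.*

- ***Strongly convex.*** *If $F$ is $\mu$-strongly convex, then*
$$\mathbb EF(x_T)-F^*\le Ae^{-\mu hT/2}+4Q/\mu .$$
- ***General convex.*** *If $F$ is convex and $\ln T\le\Lambda$, then*
$$\mathbb EF(x_T)-F^*\le\frac{4D^2}{hT}+3hv^2+87hTQ .$$
- ***Non-convex.***
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x_t)\|^2\le\frac{4A}{hT}+8Q .$$

The local objectives need not be convex in any of the three cases. Heterogeneity enters through $\gamma_n\zeta$, which the schedule suppresses, and through $v^2$, which local steps average out.

**Corollary 1.** *Let $\Xi(X)$ denote a factor $\exp(O(\sqrt{\ell\ln\ell}))$, where $\ell=\ln(10+X)$. With suitable $n,h,T$, and with $K$ polynomial in $1/\epsilon$, the bounds of Theorem 1 are at most $\epsilon$ after the following numbers of rounds.*

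- ***Strongly convex*** *($\epsilon\le A$):* $\quad R=\kappa\chi\ln\frac{3A}\epsilon\cdot\Xi\big(\frac{\zeta^2}{\mu\epsilon}\big)$.
- ***General convex*** *($\epsilon\le LD^2$):* $\quad R=\frac{\chi LD^2}\epsilon\cdot\Xi\big(\frac{\zeta D+\chi LD^2}\epsilon\big)$.
- ***Non-convex*** *($\epsilon\le LA$):* $\quad R=\frac{\chi LA}\epsilon\cdot\Xi\big(\frac{\zeta^2}\epsilon\big)$.

*For fixed problem parameters, the total number $MKR$ of stochastic gradients is at most $\epsilon^{-1-o(1)}$ in the first case and $\epsilon^{-2-o(1)}$ in the third.*

Since $\Xi(X)=X^{o(1)}$, solving for $\epsilon$ gives the rates in the abstract. The two sample complexities have the same exponents as centralized SGD.

The construction rests on the telescoping sum
$$G_m^{\rho_p}=G_m^{\rho_1}+\sum_{j=2}^p\big(G_m^{\rho_j}-G_m^{\rho_{j-1}}\big).$$
The $j$-th piece is analytic only at scale $\rho_j$. It is also small, so following it moves the model much less than $\rho_j$. Near a stationary point, once the coarser levels have been made to cancel, the next level can be added and its errors cancelled with (2). Each level costs a factor polynomial in $n$ and gains a factor exponential in $n$.

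### 3.3 A lower bound and the threshold

Call a schedule *stable* if both of the following hold:

1. Within each visit, $\sum|\eta|\le1/L$.
2. Over any interval of consecutive steps, $\sum\eta\ge-1/L$.

The second condition excludes long periods of net ascent. The learning rates of Li and Lyu (2023) are stable, and so is Algorithm 1. A schedule has *budget* $S\ge1$ if $2\mu\sum|\eta|\le S$, where the sum is over the whole run.

**Theorem 2.** *There are absolute constants $C,c>0$ with the following property. Let $M$ be even, $L\ge4\mu$, $\zeta>0$ and $R,S\ge1$. Put $\omega=\lceil C(MR+S\ln(2S))\rceil$ and suppose $d\ge10\omega^2+2$. Then there are $\mu$-strongly convex local objectives satisfying Assumptions 1 and 3 with $\beta=0$ for which every stable noiseless schedule with $R$ rounds and budget $S$, started at $0$, ends at a point $x$ with*
$$F(x)-F^*\ge\frac{c\,\zeta^2}{\mu\,S^3\omega^2\ln^3\omega}.$$
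*For schedules with $\rho\equiv0$, the same conclusion holds in every dimension $d\ge2$.*

The instance does not depend on the schedule or on $K$. The theorem therefore also covers random and adaptive schedules. Its last sentence shows that signed learning rates alone are not enough.

**Corollary 2.** *Fix an even $M$, $L\ge4\mu$ and $\zeta$. Consider stable noiseless schedules, in the worst case over $\mu$-strongly convex local objectives satisfying Assumptions 1 and 3 with $\beta=0$ and $A\le\zeta^2/\mu$.*

1. *Let $R=\lceil d^{\,b}\rceil$ with $b>0$ fixed and $d\to\infty$. If $b<1/2$, every schedule has error at least $R^{-5-o(1)}$. If $b>1/2$, Algorithm 1 has error $\exp(-\Omega(\log^2R/\log\log R))$.*
2. *With budget $\epsilon^{-o(1)}$, the optimal number of rounds for accuracy $\epsilon$ is, uniformly in $d$,*
$$\min\{\epsilon^{-1/2},\sqrt d\,\}\cdot\epsilon^{\pm o(1)} .$$

### 3.4 Constant vs. scheduled SFL on heterogeneous data

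**Table 1.** Rounds needed for accuracy $\epsilon$ when $K$ is unrestricted. Only the dependence on $\epsilon$ and $d$ is shown.

| Method | Strongly convex | General convex | Non-convex |
|---|---|---|---|
| SFL, upper bound (Li and Lyu, 2023) | $\tilde O(\epsilon^{-1/2})$ | $\epsilon^{-3/2}$ | $\epsilon^{-3/2}$ |
| SFL with constant $\eta$, lower bound (Li and Lyu, 2025) | $\epsilon^{-1/2}$ | $\epsilon^{-3/2}$ (small $\eta$) | – |
| **Algorithm 1** | $\sqrt d\,\epsilon^{-o(1)}$ | $\sqrt d\,\epsilon^{-1-o(1)}$ | $\sqrt d\,\epsilon^{-1-o(1)}$ |
| Minibatch SGD (needs a server or a second vector) | $\log(1/\epsilon)$ | $\epsilon^{-1}$ | $\epsilon^{-1}$ |

Passing the model alone thus recovers the exponents of the last row. In the general convex case we use Assumption 3, which is stronger than the bound at $x^*$ used by Li and Lyu (2023). The cited lower bounds hold under Assumption 3 as well.

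**Limitations.** The constants in Algorithm 1 are far too large for practical use, so we report no experiments. When a second vector can be sent, minibatch SGD is simpler and faster. The schedule needs full participation, both directions of one client order, and upper bounds on $L,\beta,\zeta$. Theorem 2 is proved for the noiseless version only.

## 4 Conclusion

The polynomial heterogeneity term of SFL is not forced by sequential, model-only training. After about $\sqrt d$ rounds, a predetermined schedule makes it smaller than any power of $R$. Before that point, no stable noiseless schedule can. It remains open whether linear convergence is possible above the threshold, and whether the constants can be made practical.

## References

- J. Altschuler and P. Parrilo (2025). Acceleration by stepsize hedging: multi-step descent and the silver stepsize schedule. *J. ACM*.
- J. Cha, J. Lee and C. Yun (2023). Tighter lower bounds for shuffling SGD: random permutations and beyond. *ICML*.
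- K. Chang et al. (2018). Distributed deep learning networks among institutions for medical imaging. *JAMIA*.
- C. Dawson and M. Nielsen (2006). The Solovay–Kitaev algorithm. *Quantum Inf. Comput.*
- K. Emmanouilidis (2027). Random reshuffling: general analysis and improved rates. arXiv:2612.42798.
- K. Emmanouilidis, E.-V. Vlatakis-Gkaragkounis and R. Vidal (2026). Shuffling the data, stretching the step-size. arXiv:2604.10373.
- M. Giles (2008). Multilevel Monte Carlo path simulation. *Oper. Res.*
- S. P. Karimireddy et al. (2020). SCAFFOLD: stochastic controlled averaging for federated learning. *ICML*.
- J. Li (2026). Centered permutation prefixes for SGD with random reshuffling. arXiv:2609.04578.
- Y. Li and X. Lyu (2023). Convergence analysis of sequential federated learning on heterogeneous data. *NeurIPS*.
- Y. Li and X. Lyu (2025). Sharp bounds for sequential federated learning on heterogeneous data. *JMLR*.
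- Z. Liu (2026). Random reshuffling dominates stochastic gradient descent. arXiv:2606.32005.
- D. Merkulov and I. Oseledets (2020). Stochastic gradient algorithms from ODE splitting perspective. arXiv:2004.08981.
- K. Mishchenko, A. Khaled and P. Richtárik (2020). Random reshuffling: simple analysis with vast improvements. *NeurIPS*.
- J. Moser (1966). A rapidly convergent iteration method and non-linear partial differential equations. *Ann. Sc. Norm. Super. Pisa*.
- Y. Nesterov and V. Spokoiny (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.*
- L. Nguyen, D. Phan and J. Kalagnanam (2026). Learning to shuffle. arXiv:2604.00260.
- S. Rajput, K. Lee and D. Papailiopoulos (2022). Permutation-based SGD: is random optimal? *ICLR*.
- E. Ryu (2020). Uniqueness of DRS as the 2 operator resolvent-splitting and impossibility of 3 operator resolvent-splitting. *Math. Program.*
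- L. Shaw and P. Whalley (2025). Randomised splitting methods and stochastic gradient descent. arXiv:2504.04274.
- H. Shugart and J. Altschuler (2025). Negative stepsizes make gradient-descent-ascent converge. Preprint.
- M. Suzuki (1990). Fractal decomposition of exponential operators. *Phys. Lett. A*.
- H. Yoshida (1990). Construction of higher order symplectic integrators. *Phys. Lett. A*.

# Appendix

## A Technical lemmas

**Lemma 1.** *For every $n\ge2$, the system (2) has a solution with $a_i,b_i\in[-1,1]$.*

*Proof.* Let $C_n$ be the Chebyshev polynomial of degree $n$, and let $b_1,\dots,b_n$ be its roots. Define $(\mathsf Dq)(x)=(q(x)-q(0))/x$. For polynomials of degree at most $n$, the mean value theorem and Markov's inequality give, in the supremum norm on $[-1,1]$,
$$\|\mathsf Dq\|_\infty\le\|q'\|_\infty\le n^2\|q\|_\infty .$$

Put $c=1/(2n^2)$ and $\tilde C=\sum_{k=0}^n\frac{(-c)^k}{k!}\mathsf D^kC_n$. Then $\|\tilde C-C_n\|_\infty\le e^{1/2}-1<1$. So $\tilde C$ alternates in sign at the $n+1$ extreme points of $C_n$, and it has $n$ roots $a_i\in(-1,1)$.

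Modulo $z^{n+1}$, we have $z^n(\mathsf D^kC_n)(1/z)\equiv z^{k}\cdot z^nC_n(1/z)$. Since $\tilde C$ and $C_n$ have the same leading coefficient,
$$\prod_i(1-a_iz)\equiv e^{-cz}\prod_i(1-b_iz)\pmod{z^{n+1}} .$$
Taking formal logarithms and comparing coefficients gives (2). ∎

**Lemma 2.** *Let $\rho>0$. On $\mathbb R^d$, the map $G_m^\rho$ is $L$-Lipschitz and $\|G_m^\rho-\nabla F_m\|\le L\sqrt d\,\rho$. It extends to an entire map on $\mathbb C^d$. For $\bar x\in\mathbb R^d$ and $x\in\mathbb C^d$ with $\|x-\bar x\|\le\rho$,*
$$\|G_m^\rho(x)-\nabla F_m(\bar x)\|\le4L\sqrt d\,\rho .$$

*Proof.* The real statements follow from Assumption 1 and $\mathbb E\|z\|\le\sqrt d$. Since $\nabla F_m$ grows at most linearly, its Gaussian convolution is entire. For real $x',x''$,
$$G_m^\rho(x'+ix'')=\mathbb E\Big[\nabla F_m(x'+\rho z)\exp\Big(\frac{i\langle x'',z\rangle}\rho+\frac{\|x''\|^2}{2\rho^2}\Big)\Big].$$
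The exponential has mean 1, and its modulus is at most $e^{1/2}$ when $\|x''\|\le\rho$. Subtracting $\nabla F_m(\bar x)$ inside the expectation gives the bound $e^{1/2}L\rho(1+\sqrt d)\le4L\sqrt d\,\rho$. ∎

## B Proofs of Theorem 1 and Corollary 1

The choice of $p$ gives $(4n^3)^p\le2^n$. Together with (2) and induction on the levels, this yields three properties of $W_p(h)$:

- $128\le N\le2(2n)^p\le\Lambda$.
- Every round has absolute duration at most $(2n^2)^ph\le\Lambda h/N$.
- The signed durations of the level-1 rounds sum to $h$.

Put $V_{m,1}=G_m^{\rho_1}$ and $V_{m,j}=G_m^{\rho_j}-G_m^{\rho_{j-1}}$ for $j\ge2$. These fields are $2L$-Lipschitz on $\mathbb R^d$.

The *ideal execution* replaces each visit in a round of level $j$ and duration $t$ by the flow of $\dot x=-V_{m,j}(x)$ for time $t/M$. We write $Xx$ for the result of ideally executing a list $X$ from $x$. In the ideal execution, $X^\dagger$ is exactly the inverse of $X$.

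### B.1 Bounding the client drift at a stationary point

**Lemma 3.** *Let Assumption 1 hold. Suppose $\nabla F(\bar x)=0$ and $\frac1M\sum_m\|\nabla F_m(\bar x)\|\le\zeta$. If $0<h\le1/(\Lambda^3L\sqrt d)$, then*
$$\|W_p(h)\bar x-\bar x\|\le\gamma_nh\zeta .$$

*Proof.* Let $\mathbb B(r)\subset\mathbb C^d$ be the open ball of radius $r$ about $\bar x$. Write $G_j=\frac1M\sum_mG_m^{\rho_j}$ for $j\ge1$, and $G_0=0$. Lemma 2 and the identity $\zeta=L\sqrt d\,\rho_1$ give
$$\sup_{\mathbb B(\rho_j)}\|G_j\|\le4L\sqrt d\,\rho_j,\qquad \frac1M\sum_m\sup_{\mathbb B(\rho_j)}\|V_{m,j}\|\le\frac{8L\sqrt d\,\rho_j}\delta . \tag{3}$$
Set $\theta=2^{-n}$ and $\tau_j=(4n^2)^{-j}\theta\delta/(16L\sqrt d)$.

We prove by induction that $(t,x)\mapsto W_j(t)x$ extends holomorphically to $\{|t|<\tau_j\}\times\mathbb B(\rho_{j+1})$, and that on this set
$$\|W_j(t)x-x\|\le\tfrac12\theta\rho_{j+1},\qquad W_j(t)x=x-tG_j(x)+O(t^2). \tag{4}$$
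This is trivial for $j=0$. Assume it for $j-1$.

*Adding level $j$.* Let $|t|<\tau_{j-1}$ and $x\in\mathbb B(\rho_j/2)$. The map $W_{j-1}(t)$ moves $x$ by at most $\theta\rho_j/2$. For complex $t$, define each flow in $P_j(t)$ by solving $\dot x=-(t/M)V_{m,j}(x)$ on $[0,1]$. By (3), as long as these flows stay in $\mathbb B(\rho_j)$, their total length is at most
$$8\tau_0L\sqrt d\,\rho_j/\delta=\theta\rho_j/2 .$$
Hence they never leave that ball, and they depend holomorphically on $(t,x)$. Therefore
$$U_j(t)x=x+u(t,x),\qquad \|u\|\le\theta\rho_j,\qquad u(t,x)=-tG_j(x)+O(t^2).$$

*Inverting.* By Cauchy's estimate, $u(t,\cdot)$ is $4\theta$-Lipschitz on $\mathbb B(\rho_j/4)$. For $x\in\mathbb B(\rho_j/8)$, the iteration $y\leftarrow x-u(t,y)$ started at $x$ stays in $\mathbb B(\rho_j/4)$ and converges uniformly. Its limit is holomorphic in $(t,x)$, is real for real $(t,x)$, and solves $U_j(t)y=x$. So it extends $U_j(t)^\dagger x$, with displacement $-u(t,y)$.

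*Cancelling.* Now let $|t|<\tau_j$ and $x\in\mathbb B(\rho_{j+1})$. The durations $2n^2a_it$ and $2n^2b_it$ have modulus below $\tau_{j-1}/2$. Each of the $2n$ factors of $W_j(t)$ moves the point by at most $\theta\rho_j$. Since $\delta+2n\theta<1/8$, their composition is defined and holomorphic, and all intermediate points lie within $2n\theta\rho_j$ of $x$.

Replacing each intermediate point by $x$ in the argument of $u$ gives
$$\Big\|W_j(t)x-x-\sum_{i}\big[u(2n^2a_it,x)-u(2n^2b_it,x)\big]\Big\|\le2n\cdot4\theta\cdot2n\theta\rho_j .$$

Expand $u(t,x)=\sum_{s\ge1}u_s(x)t^s$. Cauchy's estimate gives $\|u_s\|\le\theta\rho_j\tau_{j-1}^{-s}$. By (2), the linear terms in the sum above total $-tG_j(x)$, and the terms of degrees $2,\dots,n$ cancel. The higher terms contribute at most $2n\theta\rho_j\sum_{s>n}2^{-s}=2n\theta^2\rho_j$. Using (3) and $72n^2\theta\le\delta$, we obtain
$$\|W_j(t)x-x\|\le4\tau_0L\sqrt d\,\rho_j+18n^2\theta^2\rho_j\le\tfrac14\theta\delta\rho_j+\tfrac14\theta\delta\rho_j=\tfrac12\theta\rho_{j+1}.$$
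The expansion in (4) follows from the chain rule at $t=0$ and (2). This completes the induction.

Finally, $\tau_p\ge2^{-5n/2-4}/(L\sqrt d)>h$. The Schwarz lemma applied to $t\mapsto W_p(t)\bar x-\bar x$ gives
$$\|W_p(h)\bar x-\bar x\|\le\frac h{\tau_p}\cdot\frac{\theta\rho_{p+1}}2=8(4n^2)^p\delta^{p-1}h\zeta\le\gamma_nh\zeta .\qquad∎$$

### B.2 Finding the recursion

**Lemma 4.** *Under the conditions of Theorem 1, let one block take $x$ to $x^+$. Put $g=\nabla F(x)$ and $\alpha=5/\Lambda$. Then $\mathbb Ex^+=x-h(g+b)$, where*
$$\|b\|\le\alpha\|g\|+\sqrt Q,\qquad \mathbb E\|x^+-\mathbb Ex^+\|^2\le h^2v^2 .$$

*Proof.* Write $H=\Lambda h$, $I=NMK\ge256$, $\bar g=(1+\beta)\|g\|$ and $\bar\sigma^2=\sigma^2+\zeta^2$. Then $LH\le1/4$. Each client has total absolute flow time at most $H/M$. Each of the $I$ steps has $|\eta|\le2H/I$.

*Step 1: the ideal block.* Let $e_m=\nabla F_m(x)-g$. By Assumption 3, $\frac1M\sum_m\|e_m\|\le\beta\|g\|+\zeta$. Define
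$$g_m=g+\frac{\beta\|g\|}{\beta\|g\|+\zeta}\,e_m .$$
The $g_m$ have mean $g$ and mean norm at most $\bar g$. The objectives $F_m-\langle g_m,\cdot\rangle$ satisfy the hypotheses of Lemma 3 at $x$. This linear tilt subtracts $g_m$ from $V_{m,1}$ and leaves the other levels unchanged.

Let $\Delta$ be the largest distance, at equal times, between the tilted and untilted ideal trajectories. Then $\Delta\le H\bar g+2LH\Delta$, so $\Delta\le2H\bar g$. The signed level-1 durations sum to $h$, so the constants $g_m$ contribute exactly $-hg$ to the difference of the endpoints. The remainder is at most $2LH\Delta$. Thus
$$\|W_p(h)x-x+hg\|\le\gamma_nh\zeta+4LH^2\bar g . \tag{5}$$

*Step 2: discretization.* Let $Y$ be the largest distance of the ideal trajectory from $x$. Along it,
$$\|G_m^{\rho_j}\|\le B_m:=\|\nabla F_m(x)\|+\zeta+LY\qquad\text{for all }j .$$
The mean $\bar B$ of the $B_m$ satisfies $\bar B\le\bar g+2\zeta+LY$, and $Y\le2H\bar B$. Hence $\bar B\le2\bar g+4\zeta$.

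Start from a point $y$ of this trajectory. A noiseless pair of steps differs from $y-\eta V_{m,j}(y)$ by at most $L\eta^2B_m$. The flow for time $\eta$ differs from the same point by at most $2L\eta^2B_m$. Later steps amplify these errors by at most $(1+2LH/I)^I\le2$.

There are $I/2$ pairs, divided equally among the clients. The noiseless and ideal endpoints therefore differ by at most
$$\frac{12LH^2\bar B}I\le LH^2\bar g+\frac{3LH^2\zeta}{\sqrt I}. \tag{6}$$

*Step 3: noise.* Given the past, the gradient in (1) has mean $G_m^\rho$ and variance at most $\sigma^2+L^2\rho^2d\le\bar\sigma^2$. Let $\Delta_k$ be the difference between the sampled and noiseless iterates after $k$ steps, and let $E=\max_k(\mathbb E\|\Delta_k\|^2)^{1/2}$.

Each $\Delta_k$ is the sum of two terms. One is a martingale, of $L^2$ norm at most $2H\bar\sigma/\sqrt I$. The other is a sum of differences of smoothed gradients, of $L^2$ norm at most $2LHE$. It follows that
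$$E\le\frac{4H\bar\sigma}{\sqrt I}=hv,\qquad \|\mathbb E\Delta_I\|\le2LHE\le\frac{8LH^2\bar\sigma}{\sqrt I}. \tag{7}$$
This proves the variance bound.

Adding the errors in (5)–(7) and dividing by $h$ gives
$$\|b\|\le5L\Lambda^2h\bar g+\gamma_n\zeta+\tfrac{11}4L\Lambda hv\le\alpha\|g\|+\gamma_n\zeta+\sqrt{Lh}\,v ,$$
where we used $Lh(1+\beta)\le\Lambda^{-3}$. The last two terms sum to at most $\sqrt Q$. ∎

### B.3 Proof of Theorem 1

Smoothness, $Lh\le1$ and Lemma 4 give
$$\mathbb EF(x^+)\le F(x)-\frac h2\|g\|^2+\frac h2\|b\|^2+\frac{Lh^2v^2}2\le F(x)-\frac h4\|g\|^2+2hQ . \tag{8}$$

**Strongly convex case.** Insert $\|g\|^2\ge2\mu(F(x)-F^*)$ into (8) and unroll the recursion.

**General convex case.** Let $r_t=\mathbb E\|x_t-x^*\|^2$, $A_t=\mathbb EF(x_t)-F^*$ and $Z_t=\mathbb E\|\nabla F(x_t)\|^2$. Convexity and Lemma 4 give
$$r_{t+1}\le r_t-2hA_t+2h\,\mathbb E\big[\|b\|\,\|x_t-x^*\|\big]+h^2(3Z_t+2Q+v^2).$$
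By Young's inequality, the third term is at most
$$\frac{(t+1)h^2}8Z_t+Th^2Q+\Big(\frac{8\alpha^2}{t+1}+\frac1T\Big)r_t .$$
Add $h(t+13)$ times (8). The coefficient of $Z_t$ is then nonpositive. Hence $\Psi_t=r_t+h(t+12)A_t$ satisfies, for $t<T$,
$$\Psi_{t+1}\le\Big(1+\frac{8\alpha^2}{t+1}+\frac1T\Big)\Psi_t+h^2v^2+29Th^2Q .$$
The product of the multipliers is at most $\exp(1+8\alpha^2(1+\ln T))\le3$. Also $\Psi_0\le(1+6Lh)D^2\le\frac43D^2$. The claim follows from $hTA_T\le\Psi_T$.

**Non-convex case.** Sum (8) over the $T$ blocks. ∎

### B.4 Tuning the parameters: proof of Corollary 1

Let $X$ be the argument of $\Xi$ in the relevant case, and let $\ell=\ln(10+X)$. We have $\log_2(1/\gamma_n)=n(p-3)/2-3$. So $n=\lceil C\sqrt{\ell\ln\ell}\,\rceil$, with a large absolute constant $C$, gives $\gamma_n\le e^{-\ell}/200$. Every fixed power of $\Lambda$ is then a factor $\Xi(X)$.

Take $h=1/(\Lambda^3L\chi)$. In the three cases, take respectively
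$$T=\Big\lceil\frac2{\mu h}\ln\frac{3A}\epsilon\Big\rceil,\qquad T=\Big\lceil\frac{12D^2}{h\epsilon}\Big\rceil,\qquad T=\Big\lceil\frac{12A}{h\epsilon}\Big\rceil .$$
In the second case, $\ln T\le3\ln\Lambda+\ell+3\le\Lambda$, as Theorem 1 requires.

In each case the optimization term and the term containing $\gamma_n$ are each at most $\epsilon/3$. The remaining terms are proportional to $1/K$. Choose the least even $K$ that makes their sum at most $\epsilon/3$. The bounds on $R\le\Lambda T$ follow.

With this $K$, the count $MKR$ is $O(MR+\Lambda^2\kappa\bar\sigma^2\ln(3A/\epsilon)/(\mu\epsilon))$ in the first case and $O(MR+\Lambda^2LA\bar\sigma^2/\epsilon^2)$ in the third. ∎

## C Proofs of Theorem 2 and Corollary 2

Auxiliary symbols in this section are local to it. It suffices to treat $\mu=\zeta=1/2$ and $L\ge2$. For general parameters, replace $F_m$ by $2\mu r^2F_m(\cdot/r)$ with $r=\zeta/\mu$. A learning rate $\eta$ then acts as $2\mu\eta$, and objective gaps are multiplied by $2\zeta^2/\mu$.

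Set
$$J=MR,\qquad B=\omega^4,\qquad \Gamma=10\ln\omega,\qquad \lambda=\tfrac1{10}(S\Gamma)^{-3/2}.$$
For a large enough absolute constant $C$,
$$\omega\ge\max\{S,10^3\},\qquad 80(4\pi J+10\Gamma S)\le\omega,\qquad \lambda\Gamma\le1/80 . \tag{9}$$

### C.1 Constructing the objectives

**Two potentials.** Consider the rescaled Fejér kernel
$$k(y)=\Big(\frac{\sin(\omega y/2)}{B\sin(\omega y/(2B))}\Big)^2=\frac1B+\frac2B\sum_{j=1}^{B-1}\Big(1-\frac jB\Big)\cos\frac{j\omega y}B .$$
It satisfies $k(0)=1$, $0\le k\le1$ and $|k'|\le\omega$. For $0<|y|\le S$, it also satisfies $k(y)\le\pi^2/(\omega y)^2$.

For $s=\pm1$, define $\Phi_s$ and $q_s$ by
$$\Phi_s(0)=0,\qquad \Phi_s'(y)=\omega\int_0^y\Big(k-\frac1B\Big)-\frac s2k(y)^2,\qquad q_s(y)=s\,\Phi_s'(y)\cos y .$$
Both $\Phi_s'$ and $q_s$ are finite sums of sinusoids. Their frequencies are at most $3\omega$, and their amplitudes sum to at most $2\ln B+\frac12\le\Gamma$.

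Since $\Phi_s''=\omega k-\omega/B-skk'$, we have $-\omega/B\le\Phi_s''\le2\omega k$. Thus, for $|y|\le S$,
$$|\Phi_+(y)-\Phi_-(y)|\le\int_0^Sk\le\frac{2\pi}\omega, \tag{10}$$
$$|\Phi_s(y)-y\Phi_s'(y)|\le\int_0^S r\Big(2\omega k(r)+\frac\omega B\Big)dr\le\frac{4\pi^2\ln\omega+\frac12}\omega\le\frac{4\Gamma}\omega . \tag{11}$$

**An extension on which smoothing acts as a scalar.** Let
$$\varphi_s(y,u)=\frac s8\sin y+\frac\lambda{\omega^2}\,q_s(y)\sin\omega u .$$
This is a finite combination of waves $\cos(\langle\nu,(y,u)\rangle+\psi)$ with $\|\nu\|^2\le10\omega^2\le d-2$. Extend it to a function $\hat\varphi_s$ of $x=(y,u,w)\in\mathbb R^2\times\mathbb R^{d-2}$ by replacing each wave with
$$\mathbb E_e\cos\big(\langle\nu,(y,u)\rangle+\psi+\vartheta\langle e,w\rangle\big),\qquad \vartheta^2=1-\frac{\|\nu\|^2}{d-2},$$
where $e$ is uniform on $\{\pm1\}^{d-2}$. The function $\hat\varphi_s$ is even in $w$ and equals $\varphi_s$ at $w=0$.

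Every wave now has squared frequency $d-2$. Gaussian smoothing at radius $\rho$ therefore multiplies $\hat\varphi_s$ by the scalar $e^{-(d-2)\rho^2/2}$. If $\rho\equiv0$, we instead take $\hat\varphi_s=\varphi_s$, independent of $w$, which needs only $d\ge2$.

For a unit vector $(v_1,v_2)\in\mathbb R^2\times\mathbb R^{d-2}$,
$$\mathbb E_e\big(\langle\nu,v_1\rangle+\vartheta\langle e,v_2\rangle\big)^2\le\max\{\|\nu\|^2,1\}.$$
So $\|\nabla\hat\varphi_s\|$ and the operator norm of $\nabla^2\hat\varphi_s$ are at most $\frac18+10\lambda\Gamma\le\frac14$.

**The clients.** Give half of the clients $s=1$ and the other half $s=-1$, and set
$$F_m(x)=\tfrac12\|x\|^2+\hat\varphi_s(x).$$
These objectives are $\frac12$-strongly convex and 2-smooth. They satisfy Assumption 3 with $\beta=0$ and $\zeta=\frac12$. On the plane $w=0$,
$$F=\frac12(y^2+u^2)-\frac\lambda{2\omega^2}\,k(y)^2\cos y\,\sin\omega u .$$
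Hence $x^*=(0,u^*,0)$, where $u^*=\frac\lambda{2\omega}\cos\omega u^*\ge0.49\,\lambda/\omega$.

### C.2 Proof of Theorem 2

Number the steps $t=0,\dots,I-1$. Let $s_t$ be the sign of the active client and $a_t\in(0,1]$ the smoothing factor. The iterates stay in the plane $w=0$ and obey
$$y_{t+1}=(1-\eta_t)y_t-\eta_ta_t\Big(\frac{s_t}8\cos y_t+e_t\Big),\qquad |e_t|\le\frac{3\lambda\Gamma}\omega,$$
$$u_{t+1}=(1-\eta_t)u_t-\eta_ta_t\frac\lambda\omega\,q_{s_t}(y_t)\cos\omega u_t .$$

By stability, $|\eta_t|\le\frac12$, and every product of consecutive factors $1-\eta_t$ lies in $(0,2]$. With $\sum_t|\eta_t|\le S$, this gives
$$|y_t|\le S,\qquad |y_{t+1}-y_t|\le2S|\eta_t|,\qquad |\omega u_t|\le2S\lambda\Gamma .$$

Put $p_t=\prod_{i>t}(1-\eta_i)$ and $\Sigma=-\sum_tp_t\eta_ta_tq_{s_t}(y_t)$. Unroll the recursion for $u$ and use $|1-\cos r|\le r^2/2$. This yields
$$u_I\le\frac\lambda\omega\big(\Sigma+4S^3\Gamma^3\lambda^2\big)=\frac\lambda\omega(\Sigma+0.04). \tag{12}$$

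Next we bound $\Sigma$. Apply Taylor's formula to $\Phi=\Phi_{s_t}$, using $\Phi''\ge-\omega/B$:
$$\begin{aligned}\Phi(y_{t+1})-(1-\eta_t)\Phi(y_t)\ \ge\ &-\tfrac18\eta_ta_tq_{s_t}(y_t)+\eta_t\big(\Phi(y_t)-y_t\Phi'(y_t)\big)\\&-\Gamma|\eta_te_t|-\frac\omega{2B}(y_{t+1}-y_t)^2 .\end{aligned}$$
By (9) and (11), the last three terms have total modulus at most
$$|\eta_t|\,\frac{4\Gamma+3\lambda\Gamma^2+1}\omega\le\frac{5\Gamma|\eta_t|}\omega .$$

Multiply by $p_t$ and sum over $t$. The left side telescopes except where $s_t$ changes, which happens fewer than $J$ times. By (10), it is at most $\Gamma|y_I|+4\pi J/\omega$. Therefore
$$\Sigma\le8\Gamma|y_I|+\frac{8(4\pi J+10\Gamma S)}\omega\le8\Gamma|y_I|+0.1 .$$

Inserting this into (12) gives $u_I\le0.14\,\lambda/\omega+|y_I|$. Hence
$$(u^*-u_I)+|y_I|\ge0.35\,\lambda/\omega .$$
By strong convexity, the final point $x$ satisfies
$$F(x)-F^*\ge\frac14\|x-x^*\|^2\ge\frac{\lambda^2}{100\,\omega^2}=\frac{10^{-7}}{S^3\omega^2\ln^3\omega}.\qquad∎$$

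### C.3 Proof of Corollary 2

We first check that Algorithm 1 is stable. In one block, the learning rates sum to $h>0$ and their absolute values sum to at most $2\Lambda h\le1/(2L)$. Any interval of steps consists of whole blocks and at most two partial blocks, so both stability conditions hold. With the strongly convex parameters of Appendix B.4, the budget is $O(\Lambda\ln(3A/\epsilon))=\epsilon^{-o(1)}$.

*Part 1.* Every stable schedule has budget $S=MR$, which gives $\omega=R^{1+o(1)}$. If $b<1/2$, Theorem 2 applies for large $d$ and gives error at least $R^{-5-o(1)}$. If $b>1/2$, then $R/\sqrt d\ge R^{1-1/(2b)}$. Corollary 1 then allows $\ln(1/\epsilon)=\Omega(\log^2R/\log\log R)$.

*Part 2.* Let $S=\epsilon^{-o(1)}$, so that $\omega\le R\,\epsilon^{-o(1)}$. By Theorem 2, accuracy $\epsilon$ requires either $10\omega^2+2>d$ or $\omega\ge\epsilon^{-1/2+o(1)}$. This proves the lower bound.

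Corollary 1 gives the upper bound $\sqrt d\,\epsilon^{-o(1)}$. For the other branch, use random reshuffling with $K=1$ and $\rho=0$. For $\mu$-strongly convex, $L$-smooth $F_m$ and $\eta\le1/L$, Mishchenko et al. (2020, Theorem 1 and Proposition 1) show that the final point satisfies
$$\mathbb E\|x-x^*\|^2\le(1-\eta\mu)^{MR}D^2+\frac{\eta^2LM\zeta_*^2}{2\mu}.$$
Taking $\eta$ of order $\sqrt\epsilon$ gives a stable schedule with $\tilde O(\epsilon^{-1/2})$ rounds and logarithmic budget. ∎
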